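# The Limit of Approximate Bilevel Programs in Hyperparameter Optimization and Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based hyperparameter optimization replaces the inner problem of a bilevel program by $T$ steps of an algorithm. Cluster points of the resulting solutions are known to solve the exact problem. We ask whether the solution sets have a limit, and whether the approximate problems keep gaining complexity as $T$ grows. For gradient descent with step size $\eta$ on an analytic, strongly convex, $\nu$-smooth inner objective, both answers change exactly at $\eta\nu=1$.

Below this value, we show that the iterates are definable in an o-minimal structure jointly in the hyperparameters, the data and $T$. Hence the solution sets converge, the number of local minima stabilizes, and the sample complexity of meta-learning is bounded independently of $T$. At $\eta\nu=1$ the solutions can oscillate forever. Just above it, a regularized softmax classifier with one hyperparameter can have $\Omega(2^T)$ local minima and VC dimension $\Omega(T)$.

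## 1. Introduction

In hyperparameter optimization (HO) and meta-learning (ML), the quantity of interest is the validation error $f(\lambda)$ of a fully trained model. The quantity that is actually minimized is the error $f_T(\lambda)$ after $T$ training steps. Franceschi et al. (2018) connect the two through bilevel programming. They prove that $\inf f_T\to\inf f$, and that every cluster point of minimizers of $f_T$ minimizes $f$. They also point out that $f$ generally has many minimizers, and in one of their experiments a larger $T$ leads to more overfitting.

Their theorem allows the solutions to jump between distant minimizers of $f$ indefinitely. It also allows every further step to add local minima and statistical capacity. We therefore ask: *does the sequence of approximate problems settle down?*

Later work relaxes the uniqueness of the inner solution, again with conclusions about cluster points (Liu et al., 2020), or estimates $\nabla f_T-\nabla f$ (Grazzi et al., 2020; Mehmood et al., 2026). Such estimates cannot decide our question, since an arbitrarily small perturbation can break a tie between minimizers in either direction. Oscillating outer objectives have been observed experimentally (Maclaurin et al., 2015; Metz et al., 2019).

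On the statistical side, the stability bounds of Bao et al. (2021) grow with $T$. So do the bounds for tuning gradient descent in the framework of Gupta and Roughgarden (2017). In that framework, Sharma (2025) obtains pseudo-dimension $O(T)$ for polynomial objectives and $O(T^2)$ for Pfaffian ones, such as the logistic loss. Those two bounds are explicit and do not require the inner iterates to converge.

Our main contribution, in Sec. 3, is that a convergent analytic iteration whose Jacobian at the limit has its spectrum in $(0,1)$ is described, for all $T$ and all parameters, by a single o-minimal function. The closest result is due to Scanlon (2011), who introduced o-minimal interpolation of orbits in work on the dynamical Mordell–Lang problem. He treats one map that is conjugate to a product of projective linear and monomial maps. In HO the eigenvalues move with $\lambda$ and cross resonances such as $q_2=q_1^2$, where a linearizing conjugacy generally does not exist. Our result is uniform in the parameters and has no nonresonance condition. Related definability results for nonresonant planar vector fields are due to Kaiser et al. (2009).

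Sec. 4 deduces a generalization bound for hyper-representations that holds for all $T$ at once. As a second contribution, Sec. 5 shows that the step size condition is sharp. Table 1 summarizes the results.

**Table 1.** Gradient descent on analytic, strongly convex, $\nu$-smooth inner objectives.

| | $\eta\nu<1$, every problem | $\eta\nu=1$, some problems | $1<\eta\nu<2$, some problems |
|---|---|---|---|
| $\arg\min f_T$ | converges | has no limit | has no limit |
| Isolated local minima | eventually constant in number | $\Omega(T)$ | $\Omega(2^T)$ |
| Pseudo-dimension | $O(1)$ | not treated | $\Omega(T)$ |

## 2. A definable bilevel framework

### 2.1. Inner Dynamics

Let a vector $p\in P$ collect everything the inner algorithm receives, such as features, labels, penalties, step size and starting point. The iterates in $\mathbb R^d$ are

$$w_{0,p}=\Phi_0(p),\qquad w_{t+1,p}=\Phi(w_{t,p},p).$$

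For gradient descent, $\Phi(w,p)=w-\eta\nabla L_p(w)$. When the iterates converge, we denote their limit by $w_p$ and call the eigenvalues of $D_w\Phi(w_p,p)$ the *multipliers*.

A hyperparameter $\lambda\in\Lambda\subset\mathbb R^m$ acts through a map $\lambda\mapsto p(\lambda)\in P$. In this way a nonsmooth network can feed an analytic inner problem. Given an outer objective $E$, put

$$f_T(\lambda)=E(w_{T,p(\lambda)},\lambda),\qquad f(\lambda)=E(w_{p(\lambda)},\lambda).$$

If $w_p$ is the unique minimizer of $L_p$, then $f$ is the exact bilevel objective.

### 2.2. Definable Sets and Functions

*Definable* means definable in the structure $\mathbb R_{\mathrm{an},\exp}$. A set or map is definable if it can be described by a finite formula built from polynomials, $\exp$, analytic functions restricted to compact boxes, inequalities, Boolean operations and quantifiers over real numbers. Examples are networks with ReLU, max-pooling, normalization and softmax layers, the cross-entropy, and the classification error.

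This structure is o-minimal (van den Dries and Miller, 1994), which is statement (F1) below. For (F2) and (F3) see van den Dries (1998, Chapters 3 and 9). For (F4) see Aschenbrenner et al. (2016, Theorem 1.1).

- **(F1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** A definable real function on $[t_0,\infty)$ is eventually monotone.
- **(F3)** The members $X_a$ of a definable family of sets have a uniformly bounded number of connected components. If $a$ is a real number, they are all homeomorphic for large $a$.
- **(F4)** A definable family with $k$ real parameters cuts out at most $CN^k$ subsets of any set of $N\ge1$ points, where $C$ depends only on the family.

For a fixed $T$, the usual objectives $f_T$ are definable by composition. This gives no control as $T$ varies, because the length of the formula grows with $T$.

## 3. The Limit of the Approximate Problems

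All proofs for this section are in Appendix A. We assume that:

- **(i)** $P$ is compact and definable, and $\Phi_0$ and $\Phi$ are real analytic on $U$ and $\mathbb R^d\times U$ respectively, for some open $U\supset P$;
- **(ii)** for every $p\in P$ the iterates converge, and all multipliers are real and lie in $(0,1)$.

**Theorem 3.1 (Interpolation).** *Under Assumptions (i)–(ii), there is a bounded definable map $W:[0,\infty)\times P\to\mathbb R^d$ such that*

$$W(T,p)=w_{T,p}\qquad\text{for all }T\in\mathbb N,\ p\in P.$$

*Moreover, $w_{T,p}\to w_p$ uniformly on $P$.*

For the outer problem we require that:

- **(iii)** $\Lambda$ is nonempty, compact and definable, $p(\cdot)$ is continuous and definable, and $E$ is continuous and is definable on $B\times\Lambda$ for every ball $B\subset\mathbb R^d$.

**Theorem 3.2 (Convergence and stabilization).** *Under Assumptions (i)–(iii):*

*(a) The sets $\arg\min f_T$ converge in Hausdorff distance to a nonempty compact set $S_\infty\subset\arg\min f$.*

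*(b) Every $\bar\lambda\in S_\infty$ is the limit of a sequence $\lambda_T\in\arg\min f_T$ with $\sum_T\|\lambda_{T+1}-\lambda_T\|<\infty$.*

*(c) The sets of local minimizers of $f_T$ are homeomorphic to one another for all large $T$. Their number of connected components is bounded over all $T$.*

*(d) The sequence $\min f_T$ is eventually monotone. The number of sign changes of $T\mapsto f_{T+1}(\lambda)-f_T(\lambda)$ is bounded independently of $\lambda$.*

The approximation scheme thus selects a well-defined set of exact solutions. When the slowest inner mode is simple, we can say which solutions it prefers.

**Theorem 3.3 (Selection).** *Assume (i)–(iii). Suppose also that $\nabla_wE$ exists and is jointly continuous, and that the largest multiplier $q(\lambda)$ is algebraically simple at each $\lambda\in\arg\min f$. Then*

$$c(\lambda)=\lim_{T\to\infty}q(\lambda)^{-T}\big(f_T(\lambda)-f(\lambda)\big)$$

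*exists on $\arg\min f$. For all $\bar\lambda\in S_\infty$ and $\lambda\in\arg\min f$,*

$$c(\lambda)<0\ \Longrightarrow\ q(\bar\lambda)\ge q(\lambda),\qquad\quad c(\bar\lambda)>0\ \Longrightarrow\ q(\bar\lambda)\le q(\lambda).$$

If $c>0$ on $\arg\min f$, early stopping hurts, and the selected solutions are among those that train fastest. If $c<0$ there, early stopping helps, and they are among those that train slowest.

**Remark 3.4.** Suppose that $L_p(w)$ is jointly analytic and that $\mu I\preceq\nabla^2L_p\preceq\nu I$ for all $p\in P$, with $\mu>0$. Gradient descent with $0<\eta<1/\nu$ converges, and its multipliers lie in $[1-\eta\nu,1-\eta\mu]$. So (ii) holds. Convexity is not needed: it suffices that the iterates converge to a point where $0\prec\eta\nabla^2L_p\prec I$.

**Example 3.5.** Let $L_\lambda(w)=\lambda w^2/2$, $\Lambda=[\frac14,\frac12]$, $\eta=w_0=1$ and $E=-(\lambda-\frac14)w$. Then $f\equiv0$ and $f_T(\lambda)=-(\lambda-\frac14)(1-\lambda)^T$. For $T\ge2$ the minimizer is $\frac14+\frac{3}{4(T+1)}$. So $S_\infty$ can be a proper subset of $\arg\min f$, and it can be approached at rate $1/T$ although $f_T\to f$ geometrically.

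## 4. Hyper-Representations with Arbitrarily Many Inner Steps

In ML the inner problem also depends on an episode $D$, which we take to range over a definable set $\mathcal D$. Let $p(\lambda,D)\in P$ and $\ell(w,\lambda,D)\in[0,1]$ be definable maps. They need not be continuous, so $\ell$ may be the fraction of misclassified validation examples. Write

$$\ell_{T,\lambda}(D)=\ell(w_{T,p(\lambda,D)},\lambda,D).$$

**Theorem 4.1 (Generalization).** *Under Assumptions (i)–(ii), the class $\{\ell_{T,\lambda}:T\in\mathbb N,\ \lambda\in\Lambda\}$ has finite pseudo-dimension. There is a constant $C$ such that, for $N$ i.i.d. episodes from any distribution on $\mathcal D$, with probability at least $1-\delta$,*

$$\sup_{T,\lambda}\Big|\frac1N\sum_{j=1}^N\ell_{T,\lambda}(D^j)-\mathbb E\,\ell_{T,\lambda}\Big|\le\sqrt{\frac{2(m+1)\log N+C}{N}}+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

The proof is in Appendix B. In the leading term, tuning $T$ over all integers costs as much as one more real hyperparameter. The constant $C$ depends on the model, and we do not make it explicit.

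**Example 4.2.** Consider the hyper-representation model of Franceschi et al. (2018) with a penalized softmax classifier,

$$L_p(w)=\frac1n\sum_{i=1}^n\big(\operatorname{lse}(wh_i)-\langle y_i,wh_i\rangle\big)+\frac\rho2\|w\|^2. \tag{1}$$

Here $\rho>0$, $w$ is a weight matrix, $\operatorname{lse}$ is log-sum-exp, and the labels $y_i$ are one-hot. The features $h_i=h_\lambda(x_i)$ come from any definable network and satisfy $\|h_i\|\le R$.

Since $0\preceq\nabla^2\operatorname{lse}\preceq\frac12I$, we may take $\mu=\rho$ and $\nu=\rho+R^2/2$. Theorem 4.1 applies whenever $\eta\nu<1$. The initial weights may also be learned within a ball, and the step size within a compact subinterval of $(0,1/\nu)$. For continuous networks, Theorem 3.2 applies to the validation cross-entropy on any finite set of episodes, by stacking their weights.

## 5. Counterexamples

The problems in Secs. 5.1 and 5.2 satisfy every hypothesis of the convergence theorem of Franceschi et al. (2018), as well as (i) and (iii). They violate (ii) because a multiplier equals zero. The proofs are in Appendix C.

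### 5.1. The Effect of $\eta$

Here $\nu$ is the best Lipschitz constant of $\nabla L_\lambda$ that is valid for all $\lambda\in\Lambda$.

**Theorem 5.1 (Sharpness).** *For each value of $\eta\nu$ in $[1,2)$, there is a bilevel problem with the following properties. The inner objective is analytic and uniformly strongly convex. The outer objective is analytic and uniformly Lipschitz. Under gradient descent, $\arg\min f_T$ does not converge along any infinite arithmetic progression of values of $T$.*

*With another outer objective, the same inner problem gives at least $T-1$ isolated local minima of $f_T$.*

### 5.2. Few-shot Classification

Beyond the threshold, complexity can grow rapidly in model (1) itself.

**Theorem 5.2 (Exponential growth).** *Consider (1) with three classes, one example per class, unit features in $\mathbb R^2$, any $\rho>0$, and $\eta=1/(\rho+\frac13)$. There is an initialization, affine in a single hyperparameter $\lambda\in[0,1]$, such that for every $T$:*

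*(a) on one fixed episode, the validation cross-entropy $f_T$ has at least $2^T/(8\pi)-2$ isolated local minima;*

*(b) the validation errors $\{\ell_{T,\lambda}:\lambda\in[0,1]\}$ shatter $\lfloor T/5\rfloor$ episodes.*

In this example $\eta\nu=(\rho+\frac12)/(\rho+\frac13)$ takes every value in $(1,\frac32)$. Values in $[\frac32,2)$ are obtained by appending an independent quadratic coordinate, started at its minimizer.

### 5.3. On Variants of the Assumptions

- *Negative multipliers.* If the multipliers lie in $(-1,1)\setminus\{0\}$, our theorems apply to $\Phi\circ\Phi$, and so to even and odd $T$ separately. For strongly convex gradient descent with $\eta\nu<2$, the only obstruction other than parity is therefore that $1/\eta$ is a Hessian eigenvalue at some inner solution.
- *Momentum.* On $L(w)=w^2/2$, the heavy ball method with $\eta<1$ and momentum $\beta<1$ has nonreal multipliers when $(1-\sqrt\beta)^2<\eta$. A nonzero orbit then changes sign infinitely often, and the minimizers of $\lambda w_T$ over $[-1,1]$ oscillate.
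- *Smoothness.* Definability of $E$ cannot be replaced by $C^\infty$ regularity. Take $w_T=2^{-T}$, $\Lambda=[-1,1]$ and $E=\lambda e^{-1/w^2}\sin\log|w|$.

## 6. Conclusions

For analytic strongly convex inner problems, gradient descent converges whenever $\eta\nu<2$, but the approximate bilevel problems are guaranteed to settle down only when $\eta\nu<1$. In that range their solutions converge, and neither their number of local minima nor their statistical capacity grows without bound.

Our constants are not effective, and explicit values for model (1) would be useful. The oscillations in Sec. 5 have very small amplitude, as they must since $f_T\to f$. They affect exact minimizers and classification errors, but not the approximate minimization of a Lipschitz loss. We leave open the cases of degenerate inner minimizers and of unpenalized logistic regression on separable data.

## A. Proofs of the Results in Sec. 3

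We first make the dynamics linear in a larger space. The ingredients are classical. Brushlinskaya (1971) gives Poincaré–Dulac normal forms for families of vector fields, and Gaeta (2002) treats resonant monomials as extra coordinates. The series below is of Koenigs type, as in Kvalheim and Revzen (2021). We give a direct proof because we need analytic dependence on $p$ across resonances.

**Lemma A.1 (Linear lifting).** *Let $F(z,p)\in\mathbb R^d$ be real analytic near $(0,p_0)$, with $F(0,p)=0$. Put $A(p)=D_zF(0,p)$, and suppose that the eigenvalues of $A(p_0)$ lie in $(0,1)$.*

*Then there are integers $k\ge1$ and $d'\ge d$, a ball $Z$ about $0$ for some norm $|\cdot|$, a neighborhood $Q$ of $p_0$, and analytic maps $\Psi:Z\times Q\to\mathbb R^{d'}$ and $M:Q\to\mathbb R^{d'\times d'}$ such that, on $Z\times Q$:*

1. *$|F(z,p)|\le\gamma|z|$ for some $\gamma<1$, and $\Psi(F(z,p),p)=M(p)\Psi(z,p)$;*
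2. *$\Psi(0,p)=0$ and $D_z\Psi(0,p)=J$, the inclusion of the first $d$ coordinates;*
3. *the eigenvalues of $M(p)$, with multiplicity, are the products $q_1^{\alpha_1}\cdots q_d^{\alpha_d}$ with $1\le|\alpha|\le k$, where $q_1,\dots,q_d$ are the eigenvalues of $A(p)$.*

*Proof.* Extend $F$ holomorphically. Choose a norm on $\mathbb C^d$ and $\gamma<1$ with $\|A(p_0)\|<\gamma$. On a small complex neighborhood $Z\times Q$, with $Z$ a ball, we have $|F(z,p)|\le\gamma|z|$. We will shrink this neighborhood finitely many times.

Let $q_{\min}>0$ be the least eigenvalue of $A(p_0)$, and choose $k\ge1$ with $\gamma^{k+1}<q_{\min}$. Let $v(z)\in\mathbb C^{d'}$ list the monomials of degrees $1,\dots,k$ in order of degree, so that $Dv(0)=J$. Taylor expansion in $z$ gives

$$v(F(z,p))=M(p)v(z)+\mathcal R(z,p),\qquad\|\mathcal R(z,p)\|\le C|z|^{k+1}, \tag{2}$$

with $M$ and $\mathcal R$ holomorphic. The matrix $M(p)$ is block triangular, and its diagonal blocks are the symmetric powers of $A(p)$. This proves statement 3.

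Choose $\tau\in(\gamma^{k+1},q_{\min})$ that is not an eigenvalue of $M(p_0)$. For $p$ near $p_0$, the circle $|\zeta|=\tau$ misses the spectrum of $M(p)$, and the spectrum of $A(p)$ lies outside it. Put

$$\Pi(p)=I-\frac1{2\pi i}\oint_{|\zeta|=\tau}(\zeta I-M(p))^{-1}d\zeta,\qquad B=(M\Pi+I-\Pi)^{-1}\Pi .$$

Thus $\Pi$ is the spectral projector for the eigenvalues outside the circle. The matrix $B$ inverts $M$ on the range of $\Pi$ and vanishes on its kernel. Both are holomorphic in $p$, and $MB=\Pi$ and $\Pi B=B$.

The spectral radius of $B(p_0)$ is less than $1/\tau$. In a suitable norm, therefore, $\|B(p)\|\le1/\tau$ near $p_0$. With $F_p=F(\cdot,p)$, define

$$\Psi(z,p)=\Pi v(z)+\sum_{t\ge0}B^{t+1}\mathcal R(F_p^t(z),p).$$

The $t$-th term is $O\big((\gamma^{k+1}/\tau)^t|z|^{k+1}\big)$. So the series converges uniformly and $\Psi$ is holomorphic. It is real at real points, because the circle is invariant under conjugation. By (2),

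$$\Psi(F_p(z),p)=\Pi Mv(z)+\Pi\mathcal R(z,p)+\sum_{t\ge1}B^t\mathcal R(F_p^t(z),p)=M\Psi(z,p).$$

This proves statement 1.

The series is $O(|z|^2)$, so $\Psi(0,p)=0$ and $D_z\Psi(0,p)=\Pi J$. Differentiating (2) at $z=0$ gives $JA=MJ$. Hence the range of $J$ is invariant under $M$, and the restriction of $M$ to it has the spectrum of $A$. That spectrum lies outside the circle, so $\Pi J=J$. This proves statement 2. ∎

*Proof of Theorem 3.1.* Fix $p_0\in P$. The point $w_{p_0}$ is fixed by $\Phi(\cdot,p_0)$, and $1$ is not a multiplier. The implicit function theorem gives an analytic family of fixed points $a(p)$ with $a(p_0)=w_{p_0}$. Apply Lemma A.1 to

$$F(z,p)=\Phi(a(p)+z,p)-a(p).$$

By statement 2 of the lemma, the first $d$ coordinates of $\Psi(\cdot,p)$ can be inverted analytically near $(0,p_0)$. This gives an analytic map $\chi$ with

$$\chi(\Psi(z,p),p)=a(p)+z.$$

Choose a closed box $Y$ about $0\in\mathbb R^{d'}$, a closed ball $Z'\subset Z$ about $0$, and a closed box $Q'\subset Q$ about $p_0$. Take them so that $\chi$ is analytic near $Y\times Q'$, the last identity holds on $Z'\times Q'$, and $\Psi(Z'\times Q')\subset Y$.

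For some $t_0$, the point $w_{t_0,p_0}-a(p_0)$ is interior to $Z'$. After shrinking $Q'$, we have $w_{t_0,p}-a(p)\in Z'$ for all $p\in Q'$. Put $b(p)=\Psi(w_{t_0,p}-a(p),p)$. Since $Z'$ is invariant under $F_p$,

$$w_{T,p}=\chi\big(M(p)^{T-t_0}b(p),\,p\big)\qquad(T\ge t_0,\ p\in Q'). \tag{3}$$

Also $w_{T,p}\to a(p)$ uniformly on $Q'$. For $p\in P\cap Q'$ it follows that $a(p)=w_p$. By (ii) and statement 3, the spectrum of $M(p)$ then lies in $(0,1)$.

Real powers of a matrix with positive real spectrum are definable, as observed by Scanlon (2011, Lemma 3.2). Indeed, $\mathbb R^{d'}$ is the direct sum of the generalized eigenspaces, so we may define $M^t$ as the unique linear map with

$$M^tx=\sum_{j=0}^{d'-1}\binom tj\,e^{(t-j)\log q}(M-qI)^jx\quad\text{whenever }q>0\text{ and }(M-qI)^{d'}x=0.$$

This is a finite formula in $(t,M)$, and it gives the usual power for $t\in\mathbb N$.

For $p\in P\cap Q'$ and real $t\ge t_0$, define $W(t,p)$ by (3) whenever the first argument of $\chi$ lies in $Y$. For the finitely many integers $t<t_0$, put $W(t,p)=w_{t,p}$. In all other cases put $W=0$. This map is bounded and definable, and it is correct at every integer.

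Finitely many such boxes cover $P$. Using for each $p$ the first box that contains it gives both assertions. ∎

*Proof of Theorem 3.2.* Extend $f_T$ to real times by $f_t(\lambda)=E(W(t,p(\lambda)),\lambda)$, and let $S_t=\arg\min f_t$. These families are definable. The set of $t$ for which $S_t$ is nonempty and closed is definable and contains $\mathbb N$. By (F1) it contains a half-line, to which we restrict $t$.

(a) For each $x\in\Lambda$, the function $t\mapsto\operatorname{dist}(x,S_t)$ is bounded and definable, so it converges by (F2). Distance functions are $1$-Lipschitz in $x$, so the convergence is uniform on $\Lambda$.

The Hausdorff distance between nonempty compact subsets of $\Lambda$ equals the uniform distance between their distance functions on $\Lambda$. Hence $(S_T)$ is Cauchy, and it converges to a nonempty compact set $S_\infty$.

By Theorem 3.1, $f_T\to f$ uniformly, and so $f$ is continuous. If $\lambda_T\in S_T$ tends to $\bar\lambda$, taking limits in $f_T(\lambda_T)\le f_T(\lambda)$ shows that $\bar\lambda\in\arg\min f$.

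(b) Among the points of $S_t$ nearest to $\bar\lambda$, let $\lambda_t$ be the lexicographically least. This curve is bounded and definable, and it tends to $\bar\lambda$. By (F2) each coordinate is eventually monotone, so the sum is finite.

(c) The sets of local minimizers of $f_t$ form a definable family. Apply (F3).

(d) Apply (F2) to $t\mapsto\min f_t$. Apply (F3) to the three families, indexed by $\lambda$, of times $t$ at which $f_{t+1}(\lambda)-f_t(\lambda)$ is positive, zero or negative. ∎

*Proof of Theorem 3.3.* Let $\lambda_0\in\arg\min f$, and use (3) near $p_0=p(\lambda_0)$. By statement 3 of Lemma A.1, $q(\lambda_0)$ is a simple eigenvalue of $M(p_0)$ and strictly dominates all the others.

Hence, for $p$ near $p_0$, the matrix $M(p)$ has a simple dominant eigenvalue $q$, and $q^{-T}M(p)^T$ converges uniformly to its eigenprojector. Since $\chi(0,p)=w_p$, a first-order expansion of $y\mapsto E(\chi(y,p),\lambda)$ at $0$ gives

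$$f_T(\lambda)-f(\lambda)=q(\lambda)^T\big(c(\lambda)+o(1)\big)$$

uniformly near $\lambda_0$, with $q$ and $c$ continuous.

Now take $\lambda_T\in\arg\min f_T$ with $\lambda_T\to\bar\lambda$, and take $\lambda\in\arg\min f$. Since $f_T(\lambda_T)\le f_T(\lambda)$ and $f(\lambda_T)\ge f(\lambda)$,

$$q(\lambda_T)^T\big(c(\bar\lambda)+o(1)\big)\le q(\lambda)^T\big(c(\lambda)+o(1)\big).$$

If $c(\lambda)<0$, this gives $q(\lambda)^T=O(q(\lambda_T)^T)$. If $c(\bar\lambda)>0$, it gives $q(\lambda_T)^T=O(q(\lambda)^T)$. Taking $T$-th roots proves both claims. ∎

## B. Proof of the Result in Sec. 4

*Proof of Theorem 4.1.* The sets

$$\{(D,r):\ell(W(t,p(\lambda,D)),\lambda,D)>r\}$$

form a definable family with the $m+1$ parameters $(t,\lambda)$. By (F4) they cut out at most $C_0N^{m+1}$ subsets of any $N$ points. This is less than $2^N$ for large $N$, so the pseudo-dimension is finite.

Let $X$ be the supremum in the theorem. Put $g_{T,\lambda}(D,r)=\mathbf 1\{\ell_{T,\lambda}(D)>r\}-\frac12$. For $r$ uniform on $[0,1]$, we have $\mathbb E_r\,g_{T,\lambda}(D,r)=\ell_{T,\lambda}(D)-\frac12$.

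Take independent uniform variables $r_j$ and independent random signs $\epsilon_j$. Jensen's inequality, symmetrization and Massart's finite class lemma give

$$\mathbb EX\le2\,\mathbb E\sup_{T,\lambda}\Big|\frac1N\sum_j\epsilon_j\,g_{T,\lambda}(D^j,r_j)\Big|\le\sqrt{\frac{2\log(2C_0N^{m+1})}{N}}.$$

Changing one episode changes $X$ by at most $1/N$. McDiarmid's inequality gives the result with $C=2\log(2C_0)$. ∎

## C. Proofs of the Results in Sec. 5

*Proof of Theorem 5.1.* It suffices to treat $\eta=\nu=1$. For $\nu\in(1,2)$, append an independent quadratic coordinate of curvature $\nu$, started at zero.

**The inner problem.** For $\lambda\in[0,\frac12]$, put

$$G(x)=\frac{x^2}8-\frac{\log(1+4x^2)}{32},\qquad l_\lambda(x)=\frac{1-\lambda^3}2x^2-G(x),$$

$$L_\lambda(x,y,u)=l_\lambda(x)+l_\lambda(y)+\frac{1-e^{-1/3}}2u^2 .$$

We have $G'(x)=x^3/(1+4x^2)$ and $0\le G''\le\frac9{32}$. Thus $\frac{19}{32}\le l_\lambda''\le1$, and the upper bound is attained at $\lambda=x=0$. So $L_\lambda$ is uniformly strongly convex, with $\nu=1$.

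Start gradient descent at $(e^{-140},e^{-280},1)$. Then $u_T=e^{-T/3}$, while $x_t$ and $y_t$ both follow the map

$$\varphi(x)=\varepsilon x+\frac{x^3}{1+4x^2},\qquad\varepsilon=\lambda^3.$$

For $0<x\le\frac12$, we have $0<\varphi(x)\le x/2$, and $\varphi(x)$ is within a factor $2$ of $\max(\varepsilon x,x^3)$.

**An oscillating sign.** Let $\Delta_T(\lambda)=y_T-\lambda^2x_T$, so that $|\Delta_T|\le2^{-T}$. For $\lambda>0$, put

$$\kappa=-\log\varepsilon,\qquad a_t=-\log x_t,\qquad b_t=-\log y_t,\qquad\Gamma(a)=\min(a+\kappa,3a).$$

Both sequences follow $\Gamma$ up to an error of $\log2$ per step. Since $\Gamma$ is $3$-Lipschitz,

$$|a_t-\Gamma^t(140)|\le3^t,\qquad|b_t-\Gamma^t(280)|\le3^t.$$

Let $s=140\cdot3^j$ with $j\ge0$, and suppose that $\kappa\in[\frac43s,2s]$. The map $\Gamma$ triples arguments below $\kappa/2$ and adds $\kappa$ to those above it. As $\frac23s\le\kappa/2\le s$, we get

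$$\Gamma^{j+1}(140)=s+\kappa,\qquad\Gamma^{j+1}(280)=2s+\kappa.$$

In particular, $x_{j+1}\le\varepsilon$ and $y_{j+1}\le\varepsilon$.

For $t\ge j+1$, write $x_{t+1}=\varepsilon x_t(1+\delta_t)$. Then $0\le\delta_t\le x_t^2/\varepsilon\le x_t$, so $\sum_t\delta_t\le2\varepsilon\le1$. The same holds for $y_t$. Hence, for all $T\ge j+1$,

$$|b_T-a_T-s|\le2\cdot3^{j+1}+1\le s/20.$$

The sign of $\Delta_T$ is the sign of $\frac23\kappa-(b_T-a_T)$. Therefore, for $T\ge j+1$,

$$\Delta_T<0\ \text{ if }\kappa\in[\tfrac43s,\,1.42s],\qquad\Delta_T>0\ \text{ if }\kappa\in[1.6s,\,2s]. \tag{4}$$

With $E=y-\lambda^2x$ we have $f_T=\Delta_T$. Taking $j=0,\dots,T-1$ in (4) gives $2T$ alternating signs, and so at least $T-1$ local minima. They are isolated because $f_T$ is analytic and nonconstant.

**Oscillating minimizers.** Add a hyperparameter $\sigma\in[-1,1]$ and take

$$E=\log\big(1+(\lambda-u)^2\big)-\sigma\,(y-\lambda^2x).$$

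For $T\ge3$, the point $(\lambda,\sigma)=(u_T,0)$ is feasible and has value $0$. Every minimizer of $f_T$ therefore satisfies

$$\tfrac12(\lambda-u_T)^2\le|\Delta_T(\lambda)|\le2^{-T}.$$

Since $\frac12\log2>\frac13$, this gives $\lambda=e^{-T/3}(1+o(1))$, and so $\kappa=T+o(1)$. A minimizer also has $\sigma=\operatorname{sign}\Delta_T(\lambda)$ whenever $\Delta_T(\lambda)\ne0$.

By (4), for large $j$, all minimizers have $\sigma=-1$ when $T\in[1.35s,1.4s]$, and $\sigma=1$ when $T\in[1.7s,1.9s]$. The lengths of these windows tend to infinity. Hence every infinite arithmetic progression meets infinitely many windows of each kind. ∎

*Proof of Theorem 5.2.* For $\xi\in(0,1]$, let $h_\xi=(1,\xi)/\sqrt{1+\xi^2}$. The episode $D_\xi$ has three training examples, with labels $0,1,2$ and the common feature $h_\xi$. Its single validation example has feature $h_\xi$ and label $0$.

**The dynamics of the logits.** Since $\|h_\xi\|=1$, the logits $s=wh_\xi\in\mathbb R^3$ evolve by

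$$s\mapsto s-\eta\big(\operatorname{softmax}(s)-\tfrac13\mathbf 1+\rho s\big).$$

The plane $s_0+s_1+s_2=0$ is invariant. Identify it with $\mathbb C$ through $s_c=\operatorname{Re}(z\bar\omega^c)$, where $\omega=e^{2\pi i/3}$. On this plane,

$$\operatorname{softmax}(s)_c-\tfrac13=\tfrac13s_c+\tfrac16\big(s_c^2-\tfrac13\|s\|^2\big)+O(\|s\|^3),$$

$$s_c^2-\tfrac13\|s\|^2=\tfrac12\operatorname{Re}(\bar z^2\bar\omega^c).$$

Our step size cancels the linear term. The update is therefore

$$F(z)=-\frac\eta{12}\,\bar z^2\,(1+g(z)),\qquad g(z)=O(|z|),\quad Dg(z)=O(1)\quad(z\ne0).$$

For small $r$, we have $0<|F(z)|\le|z|/2$ whenever $0<|z|\le r$.

**The angle doubles at each step.** In the coordinate $z=e^\zeta$, the map lifts to

$$\tilde F(\zeta)=2\bar\zeta+\log(\eta/12)+i\pi+\log\big(1+g(e^\zeta)\big).$$

Let $\mathcal C$ denote complex conjugation. Then $\|D\tilde F(\zeta)-2\mathcal C\|\le C|e^\zeta|$. Along an orbit $|z_t|\le r2^{-t}$, so the chain rule gives

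$$\|D\tilde F^T-2^T\mathcal C^T\|\le\prod_{t<T}(2+Cr2^{-t})-2^T\le2^T(e^{Cr}-1)\le2^T/4,$$

once $r$ is fixed small enough.

Let the two columns of the initial weight matrix be the vectors of the plane with coordinates $r$ and $ir\lambda$. Then $z_0=r(1+i\lambda\xi)/\sqrt{1+\xi^2}$, and $0<|z_0|\le r$. The derivative

$$\partial_\lambda\log z_0=\frac{i\xi}{1+i\lambda\xi}$$

has modulus at most $\xi$, and its imaginary part lies in $[\xi/2,\xi]$. Hence the continuous argument $\theta_T=\operatorname{Im}\tilde F^T(\log z_0)$ of $z_T$ is monotone in $\lambda$, with

$$\tfrac14\,2^T\xi\le|\partial_\lambda\theta_T|\le\tfrac54\,2^T\xi. \tag{5}$$

If $\theta_T$ is at distance less than $\pi/3$ from an even multiple of $\pi$, class $0$ has the strictly largest logit. The validation example is then classified correctly, with cross-entropy below $\log3$. If $\theta_T$ is at distance less than $\pi/3$ from an odd multiple, class $0$ has the strictly smallest logit. The example is then misclassified, with cross-entropy above $\log3$.

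**Part (a).** Take $\xi=1$. By (5), $\theta_T$ passes through at least $2^T/(8\pi)-1$ odd multiples of $\pi$. Between consecutive ones, $f_T$ falls below $\log3$ and so has an interior local minimum. These minima are isolated by analyticity.

**Part (b).** We use the standard nested interval argument for shattering by sinusoids. Put $\xi_j=32^j2^{-T}$ for $1\le j\le\lfloor T/5\rfloor$, and prescribe an error, $0$ or $1$, on each episode $D_{\xi_j}$.

Start with $I_0=[0,1]$, and suppose that the closed interval $I_{j-1}$ has length at least $32^{-(j-1)}$. By (5), its image under the angle $\theta_T$ of episode $D_{\xi_j}$ has length at least $8>2\pi+\pi/2$. The image therefore contains a closed interval of length $\pi/2$ centered at a multiple of $\pi$ of the required parity.

Let $I_j\subset I_{j-1}$ be the preimage of that interval. By (5), its length is at least $\frac{2\pi}5\,32^{-j}\ge32^{-j}$, so the induction continues. Any $\lambda$ in the last interval realizes all the prescribed errors. ∎
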